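# Length, Non-scalar Complexity and Average Error of Straight Line Programs: an Exponential Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montaña, Borges, Alonso and Crespo bound the VC dimension of straight line programs over $\{+,-,*,/,\mathrm{sign}\}$ by counting only the non-scalar operations, that is, the occurrences of $*$, $/$ and $\mathrm{sign}$. We show that their classes cannot in general be replaced by programs of polynomial length, even if many more non-scalar operations are allowed. For fixed $0<\epsilon<1/2$ and large $n$ we construct a distribution of examples, with $n$ integer coordinates of $O(n^3)$ bits, whose labels are computed exactly with one multiplication. Every program with at most $n^{1/2-\epsilon}$ non-scalar operations that beats random guessing on it by more than $2^{-n}$ has length $2^{\Omega(n^\epsilon)}$. For quadratic targets with at most $\log_2^2 n$ multiplications, any budget of $o(n/\log n)$ non-scalar operations can force superpolynomial length. This threshold is optimal up to the logarithmic factor. The bounds are unconditional and also hold for symbolic regression.

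**Key words:** Genetic Programming, straight line programs, structural risk minimization, bloat, lower bounds

## 1 Introduction

A *straight line program* (slp) is a list of assignments, each applying an operator to variables, constants or earlier results. It was proposed as a genotype for Genetic Programming (GP) in [2]. Montaña, Borges, Alonso and Crespo ([1]) bounded the Vapnik-Chervonenkis (VC) dimension of slp's with $n$ variables, $L$ non-scalar operations and any number of additions and subtractions. They derived from this bound a fitness that penalizes $L$. Their algorithm, however, searches only among programs whose length is fixed beforehand, and they leave the removal of this restriction for future research.

The natural way to reconcile the theorem with the algorithm would be to show that moderate length is always enough. That is, data of small bit size that can be fitted with few non-scalar operations should also be fitted, at least roughly, by a short program with not many more of them.

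We prove that this is false. A target with a single multiplication can force exponential length on every program that has $n^{1/2-\epsilon}$ non-scalar operations and predicts noticeably better than chance. With a quadratic target using $n^\epsilon$ multiplications, the same holds for programs with $n^{1-\epsilon}$ non-scalar operations. The examples have polynomially many bits, and the competing programs may have arbitrary real constants as terminals. As in [1], a product by a constant counts as non-scalar. In the other direction, $n+1$ non-scalar operations and polynomial length suffice for every quadratic classifier on such data.

Large coefficients are known to be unavoidable in several models. Threshold gates and polynomial threshold functions of fixed degree can require exponential weights ([3], [4]), but these weights have polynomially many bits and so cost polynomially many additions. Exponentially many bits are needed for some order types ([5]) and for Khachiyan's semidefinite programs (see [6]), and training neural networks is $\exists\mathbb R$-complete ([7], [8]). These last results concern exact solutions in a prescribed dimension or architecture. The closest result we know that survives a large relaxation is due to Raghavendra and Weitz ([9]): a sum-of-squares proof of degree two may have no substitute with small coefficients until degree $\Omega(\sqrt n)$. We know of no earlier exponential bound on the bit size of predictors for small data that tolerates both a polynomially larger model and an error close to $1/2$.

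Our construction borrows repeated powering from the examples above. It protects each powering step by the classical relation, due to Prony and Kronecker, between Hankel matrices of low rank and linear recurrences. Moment matrices are also used to create rank gaps, over finite fields, in the hardness results of [10]. The two main steps here are a rank gap that constrains the *size* of approximate solutions (Claim B) and its conversion into a bound on the average error (Claim C).

## 2 Straight Line Programs: Definitions and Elementary Properties

We use the model of [1], with its protected division.

**Definition 1.** An slp $\Gamma$ of *length* $l$ is a sequence of instructions $u_1,\dots,u_l$. Each applies an operator from $\{+,-,*,/,\mathrm{sign}\}$ to arguments chosen among the variables $x_1,\dots,x_n$, real constants and earlier results. Here $u/0=1$, and $\mathrm{sign}(u)$ is $1$ if $u\ge0$ and $0$ otherwise. Instructions using $*$, $/$ or $\mathrm{sign}$ are *non-scalar*. The function computed by $u_l$ is denoted by $\Phi_\Gamma$. A *classifier* is an slp without constants whose last operator is $\mathrm{sign}$. The set of classifiers with at most $L$ non-scalar instructions is $\Gamma_{n,L}$.

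*Example 1.* By doubling and adding, a value can be multiplied by a $b$-bit integer with $O(b)$ additions and subtractions. Hence, for integer linear forms $\ell_i,\ell_i'$ with $b$-bit coefficients, the polynomial $\ell_0+\sum_{i=1}^k\ell_i\ell'_i$ is computed with $k$ multiplications and $O(b)$ instructions per nonzero coefficient.

Our lower bound uses only the following two properties of slp's.

**Lemma 1.** *Let $\Gamma$ have length $l$ and at most $L$ non-scalar instructions.*

1. *$\Phi_\Gamma(x)$ is a Borel function of $\Lambda x$, where $\Lambda$ is an integer matrix with at most $2L+1$ rows and entries of absolute value at most $2^l$.*
2. *Let $\tau\in\mathbb R$, and let $x$ be an affine function of one real parameter. After removing at most $4^{L+1}$ values of the parameter, the truth value of $\Phi_\Gamma(x)\ge\tau$ is constant on each remaining interval.*

*Proof.* (1) By induction, $u_j$ is the sum of two terms. One is an integer linear form in $x$ with coefficients bounded by $2^j$. The other is a linear combination of constants and results of non-scalar instructions. Take as rows of $\Lambda$ the forms belonging to the output and to the arguments of the non-scalar instructions. Then $\Lambda x$ determines the non-scalar results one after another, and finally the output.

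(2) Regard the comparison with $\tau$ as one more sign instruction. A *branch* records the value of each sign and whether each divisor is zero. After $i$ non-scalar instructions there are at most $2^i$ branches. On each of them all values have the form $P/P_0$, with a common denominator $P_0$ that does not vanish on the branch and with all degrees at most $2^i$. Indeed, a product replaces $P_0$ by $P_0^2$, and a division by a nonzero value $P_2/P_0$ replaces it by $P_0P_2$.

For each $i\le L$ and each branch, remove the roots of $P_0$. Remove also those of the numerator tested next, if there is one and it is not identically zero. This removes at most $\sum_{i=0}^L2^i\,2^{i+1}\le4^{L+1}$ points. By induction on $i$, all points of a remaining interval follow the same branch. ∎

## 3 Length of slp's with Few Non-scalar Operations

We first record what linear programming gives when non-scalar operations are plentiful.

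**Proposition 1.** *Let $P$ be a real polynomial of degree at most two in $n$ variables, without constant term. For every $b\ge1$ there is a classifier in $\Gamma_{n,n+1}$, of length polynomial in $n$ and $b$, that agrees with $\mathrm{sign}\,P$ on $\mathbb Z^n\cap[-2^b,2^b]^n$.*

*Proof.* Take as unknowns the coefficients of a polynomial $P'$ of the same form. At each of the finitely many points, require $P'\ge0$ if $P\ge0$, and $P'\le-1$ otherwise. A positive multiple of $P$ solves this linear system. By Cramer's rule applied to a minimal face, there is a rational solution of bit size polynomial in $n$ and $b$ (see [11], Chapter 10). Clear denominators, write $P'=\ell_0+\sum_ix_i\ell_i$ and use Example 1. ∎

Our main result shows that this cannot be done with substantially fewer non-scalar operations, even when $P$ itself needs very few.

**Theorem 1.** *Let $n,K,L\ge1$ and $d\ge2$ be integers such that $Q:=d^{K-1}\ge n^2$. Assume one of the following cases:*

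- *(a) $n\ge14KdL$, and put $k=K$;*
- *(b) $d=2$ and $n\ge70K^2L^2$, and put $k=1$.*

*There is a distribution $\mu$ of examples $(x,y)\in\mathbb Z^n\times\{-1,1\}$, with coordinates of $O(n^3)$ bits and samplable in time polynomial in $n$, that has the following properties.*

1. *An slp over $\{+,-,*\}$ without constants, with $k$ multiplications and length $O(n^4Q)$, computes a quadratic polynomial equal to $y$ on every example.*
2. *Let $\Gamma$ be any slp with at most $L$ non-scalar instructions and length at most $Q$. For every $\tau\in\mathbb R$, the rule "predict $y=1$ exactly when $\Phi_\Gamma(x)\ge\tau$" errs with probability at least $\frac12-2^{-n}$. Moreover,*
$$\mathbb E_\mu\,(y-\Phi_\Gamma(x))^2\ge1-2^{-n}.$$

The constant function $0$ has mean square error $1$. Thus, when $k\le L$, raising the budget from $k$ to $L$ non-scalar operations saves at most a factor $O(n^4)$ in length, even if we ask only for a slight improvement on the trivial predictor.

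**Corollary 1.** *Fix $0<\epsilon<1/2$. For all large $n$, the conclusions of Theorem 1 hold with the values in each row below.*

| Multiplications $k$ in the target | Budget $L$ | Length $Q$ that does not suffice |
|---|---|---|
| $1$ | $\lfloor n^{1/2-\epsilon}\rfloor$ | $2^{\Omega(n^\epsilon)}$ |
| at most $n^\epsilon$ | $\lfloor n^{1-\epsilon}\rfloor$ | $2^{\Omega(n^\epsilon)}$ |
| at most $\log_2^2n$ | any given $L(n)=o(n/\log n)$ | $n^{\omega(1)}$ |
| any fixed $k>1+2/\epsilon$ | $\lfloor n^{1-\epsilon}\rfloor$ | $\Omega(n^{\epsilon(k-1)})$ |

*Proof.* The first row is case (b) with $K=\lfloor n^\epsilon/9\rfloor$. The next two are case (a) with $d=2$ and, respectively, $K=\lfloor n^\epsilon/28\rfloor$ and $K=\lfloor\min\{n/(28L),\log_2^2n\}\rfloor$. The last is case (a) with $K=k$ and $d=\lfloor n^\epsilon/(14k)\rfloor$. ∎

By Proposition 1, the budget in the third row cannot be raised to $n+1$. The rest of this section proves Theorem 1.

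### 3.1 Constructing the Examples

Put
$$r=2L+1,\qquad a=2^{n^2},\qquad H=4^n .$$
In both cases of the theorem,
$$n\ge4Kdr\ge8r\ge24. \tag{1}$$

Consider real arrays $(\sigma_{i,j})$, with $1\le i\le K$ and $0\le j\le(2d+1)r$, such that
$$\sigma_{1,j}=a^j,\qquad\sigma_{i+1,j}=\sigma_{i,dj}\qquad(0\le j\le2r,\ 1\le i<K). \tag{2}$$
The $\sigma_{i,j}$ with $j>2r$ are free parameters. By induction on $i$, every other element equals either one of these parameters or one of $1,a,\dots,a^{2r}$.

Let $N_1=K(r+1)$ and $N_2=K(2dr+1)$. We define an affine space $\mathcal A$ of $N_1\times N_2$ matrices, divided into $K\times K$ blocks. The $i$-th diagonal block is the Hankel matrix
$$(\sigma_{i,p+q})_{0\le p\le r,\ 0\le q\le2dr}$$
of an array satisfying (2). In case (a) the other blocks are zero. In case (b) their entries are additional free parameters. Thus
$$\mathcal A=M_0+\mathcal W,\qquad\mathcal W=\mathrm{span}(M_1,\dots,M_D).$$
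Here $M_0$ has integer entries between $0$ and $a^{2r}$, and the $0/1$ matrix $M_\nu$ marks the positions of the $\nu$-th parameter. The supports of $M_0,\dots,M_D$ are disjoint.

For $s\in\mathbb R^{N_1}$, $t\in\mathbb R^{N_2}$ and $y=\pm1$, define
$$x(s,t,y)=(s,\ t,\ w_1,\dots,w_D,\ z),\qquad w_\nu=s^TM_\nu t,\qquad z=s^TM_0t+y. \tag{3}$$
In case (a) we have $D=K(2d-1)r$, so the number of coordinates is $K(4dr+2)+1\le14KdL$. In case (b) it is at most
$$(N_1+1)(N_2+1)\le K^2(2L+3)(8L+6)\le70K^2L^2 .$$
We append zeros to obtain exactly $n$ coordinates.

The distribution $\mu$ is that of $(x(s,t,y),y)$, where $y$ is a uniform sign and the coordinates of $s$ and $t$ are uniform in $\{1,\dots,H\}$, all independently. It can be sampled in polynomial time, and each coordinate has at most $2rn^2+O(n)=O(n^3)$ bits.

**Claim A.** *Item 1 of Theorem 1 holds.*

*Proof.* Put $a_i=a^{d^{i-1}}$. The array $\sigma_{i,j}=a_i^j$ satisfies (2). In case (b), give the entry in row $(i,p)$ and column $(i',q)$ the value $a_i^pa_{i'}^q$ also for $i\ne i'$. We obtain a matrix $M^*=M_0+\sum c_\nu M_\nu\in\mathcal A$ with integer $c_\nu$, and
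$$y=z+\sum_\nu c_\nu w_\nu-s^TM^*t. \tag{4}$$
Let $S_i=\sum_pa_i^ps_{i,p}$ and $T_i=\sum_qa_i^qt_{i,q}$. Then $s^TM^*t$ equals $\sum_iS_iT_i$ in case (a) and $(\sum_iS_i)(\sum_iT_i)$ in case (b). There are at most $n$ coefficients, each bounded by $a_K^{(2d+1)r}\le2^{n^3Q}$. Apply Example 1. ∎

### 3.2 Estimating the Size of Matrices Close to Low Rank

Write $|M|$ for the largest absolute value of an entry of $M$. For a complex polynomial $f(Y)$, write $\|f\|$ for the sum of the absolute values of its coefficients. This norm is submultiplicative. In the opposite direction, Mahler's inequality ([12]) states that, for nonzero $f$ and $g$,
$$\|f\|\,\|g\|\le2^{\deg f+\deg g}\,\|fg\|. \tag{5}$$

**Claim B.** *If $M\in\mathcal A$ and $|M-M'|\le1$ for some real matrix $M'$ of rank at most $r$, then $|M|\ge a^{Q/2}/6$.*

Informally, a block of low rank lists the moments of a signed measure with few atoms, and (2) raises the atoms to the $d$-th power. Individual atoms may collide or cancel, so we follow only the total mass outside a suitable circle. The next lemma provides the polynomials that measure this mass.

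**Lemma 2.** *Let $U=\prod_{j=1}^u(Y-\alpha_j)$ and $V=\prod_{j=1}^v(1-Y/\beta_j)$, where $u\ge1$, $u+v\le E$, $|\alpha_j|\le1/(3E)$ and $|\beta_j|\ge3E$. There is a polynomial $\psi$ of degree less than $E$ such that $\|\psi\|\le3$, $U$ divides $\psi$, and $V$ divides $1-\psi$.*

*Proof.* Give the pairs $(P_1,P_2)$ with $\deg P_1<v$ and $\deg P_2<u$ the norm $\|P_1\|+\|P_2\|$. The map $(P_1,P_2)\mapsto Y^uP_1+P_2$ is an isometry onto the polynomials of degree less than $u+v$. Both $\|U-Y^u\|$ and $\|V-1\|$ are at most $(1+\frac1{3E})^E-1<\frac12$. Hence the map $(P_1,P_2)\mapsto UP_1+VP_2$, between the same spaces, has an inverse of norm at most $2$. Solve $UP_1+VP_2=1$ and put $\psi=UP_1$. ∎

*Proof of Claim B.* Let $(\sigma_{i,j})$ be the array of $M$. Define linear functionals on the complex polynomials of degree at most $(2d+1)r$ by $\lambda_i(Y^j)=\sigma_{i,j}$. By (2),
$$\lambda_1(f)=f(a),\qquad\lambda_{i+1}(f)=\lambda_i\big(f(Y^d)\big)\qquad(\deg f\le2r). \tag{6}$$

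The $r+1$ rows of the $i$-th diagonal block of $M'$ are linearly dependent. Read a dependence as a polynomial $A_i$ with $\deg A_i\le r$ and $\|A_i\|=1$. Since $|M-M'|\le1$, we have $|\lambda_i(A_iY^q)|\le1$ for $0\le q\le2dr$. Together with (5), this gives
$$|\lambda_i(f)|\le4^{dr}\|f\|\qquad\text{if }A_i\mid f\text{ and }\deg f\le2dr. \tag{7}$$

We now choose the circles. Consider the numbers $d^{1-i}\log_2|\alpha|$, where $1\le i\le K$ and $\alpha$ is a nonzero root of $A_i$. There are at most $Kr$ of them, so they cut $[n^2/2,n^2]$ into at most $Kr+1$ intervals. Let $\xi$ be the midpoint of a longest one. Its distance from each of these numbers, and from $n^2$, is at least $n^2/(4(Kr+1))\ge n/2$. Put $\rho_i=2^{\xi d^{i-1}}$, so that $\rho_{i+1}=\rho_i^d$.

Let $Z_i$ be the multiset formed by $0$, the roots of $A_i$ and the $d$-th powers of the roots of $A_{i-1}$, with multiplicities. For $i=1$, use the single number $a$ in place of the last group. Then $Z_i$ has at most $2r+1$ elements. By the choice of $\xi$, each is either *small*, of modulus at most $2^{-n/2}\rho_i$, or *large*, of modulus at least $2^{n/2}\rho_i$. The number $a$ is large in $Z_1$. A root $\alpha$ of $A_i$ is small in $Z_i$ exactly when $\alpha^d$ is small in $Z_{i+1}$.

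By (1), $2^{n/2}\ge3(2r+1)$. Apply Lemma 2 to $Z_i/\rho_i$ with $E=2r+1$, obtaining $\psi_i$, and put $\varphi_i(Y)=\psi_i(Y/\rho_i)$. Then $\deg\varphi_i\le2r$. The polynomial $\varphi_i$ vanishes on the small elements of $Z_i$, and $1-\varphi_i$ vanishes on the large ones, in both cases with multiplicities. Since $\psi_i(0)=0$,
$$\|\varphi_i\|\le3/\rho_i. \tag{8}$$

Let $i<K$ and let $\alpha$ be a root of $A_i$ of multiplicity $e$. If it is small, $(Y-\alpha)^e$ divides both $\varphi_i(Y)$ and $\varphi_{i+1}(Y^d)$. If it is large, $(Y-\alpha)^e$ divides both $1-\varphi_i(Y)$ and $1-\varphi_{i+1}(Y^d)$. Therefore $A_i$ divides $\varphi_{i+1}(Y^d)-\varphi_i(Y)$, a polynomial of degree at most $2dr$. From (6), (7) and (8),
$$|\lambda_{i+1}(\varphi_{i+1})-\lambda_i(\varphi_i)|\le\frac{6\cdot4^{dr}}{\rho_1}\le6\cdot2^{n/2-n^2/2}\le\frac1{2K}.$$
Since $\lambda_1(\varphi_1)=\varphi_1(a)=1$, we conclude that
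$$\tfrac12\le|\lambda_K(\varphi_K)|\le3|M|/\rho_K .$$
Finally, $\rho_K\ge2^{n^2Q/2}=a^{Q/2}$. ∎

### 3.3 Estimating the Average Error of Short slp's

We first let $s$ and $t$ vary continuously. The aim is to show that $r$ linear forms with small coefficients cannot distinguish a change of label from a slight translation of $t$.

**Claim C.** *Let the coordinates of $s$ and $t$ be independent and uniform in the real interval $[0,H]$. Let $\Lambda$ be an integer matrix with at most $r$ rows and $|\Lambda|\le2^Q$. For every Borel set $S$,*
$$\big|\Pr[\Lambda x(s,t,1)\in S]-\Pr[\Lambda x(s,t,-1)\in S]\big|\le n^3/H .$$

We need the following variant of the Schwartz-Zippel lemma ([13]).

**Lemma 3.** *If $g$ is a nonzero integer polynomial of total degree at most $E$ and $s$ is uniform in $[0,H]^N$, then $\Pr[|g(s)|<1]\le2E/H$.*

*Proof.* Use induction on $N$, the case $N=0$ being clear. Let $g$ have degree $e$ in $s_N$, with leading coefficient $g_1$ of degree at most $E-e$. Suppose that $|g_1|\ge1$ and that $s_N$ is at distance at least $1$ from the $e$ complex roots of $g(s_1,\dots,s_{N-1},\cdot)$. Then $|g|\ge1$. The first condition fails with probability at most $2(E-e)/H$. Given the first, the second fails with probability at most $2e/H$. ∎

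*Proof of Claim C.* By (3), the $j$-th row of $\Lambda$ satisfies
$$\Lambda_jx(s,t,y)=\alpha_j\cdot s+v_j(s)\cdot t+\zeta_jy,\qquad v_j(s)=B_j^Ts+\beta_j,$$
where $B_j\in\zeta_jM_0+\mathcal W$. If all $\zeta_j$ vanish there is nothing to prove, so assume $\zeta_1\ne0$. Replace $\Lambda_j$ by $\zeta_1\Lambda_j-\zeta_j\Lambda_1$ for $j\ge2$, and then $\Lambda_1$ by $\Lambda_1/\zeta_1$. These row operations are invertible. We may therefore assume that:

- $\zeta_1=1$ and $B_1\in\mathcal A$;
- for $j\ge2$, the row $\Lambda_j$ is integral, $\zeta_j=0$ and $B_j\in\mathcal W$;
- $|\Lambda|\le2\cdot4^Q$.

Renumber so that $v_2,\dots,v_e$ is a maximal subfamily of $(v_j)_{j\ge2}$ that is linearly independent over $\mathbb R(s)$. Let $G(s)$ be the matrix with these columns, and let $g=\det G^TG$, with $g=1$ if $e=1$. Then $g$ is a nonzero integer polynomial of degree at most $2r$. Where $g\neq0$, the columns of $G$ span all the $v_j$ with $j\ge2$. At such points let
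$$\omega(s)=v_1(s)+\sum_{j=2}^ec_j(s)v_j(s) \tag{9}$$
be the component of $v_1$ orthogonal to this span. By Cramer's rule the $c_j$ are rational functions, and each coordinate $\omega_q$ is a polynomial of degree at most $2r$ divided by $g$.

We discard two sets of values of $s$. The first is defined by $|g(s)|<1$ and has probability at most $4r/H$, by Lemma 3. The second consists of the points where $g\ne0$ and, for some $p$ and $q$,
$$|\omega_q|<1\quad\text{and}\quad|\partial\omega_q/\partial s_p|>1. \tag{10}$$
On a line parallel to the $p$-th axis, $\omega_q$ is either constant or takes each value at most $2r$ times. So the integral of $|\partial\omega_q/\partial s_p|$ over the part of the line where $|\omega_q|<1$ is at most $4r$. Hence (10) holds on a subset of the line of length at most $4r$, and the second set has probability at most $4rN_1N_2/H$.

We show that $\|\omega(s)\|_2\ge1$ at every remaining point. Suppose not. Then all $|\omega_q|<1$, so all $|\partial\omega_q/\partial s_p|\le1$. Differentiating (9) gives
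$$\frac{\partial\omega_q}{\partial s_p}=M_{pq}+\sum_{j=2}^e\frac{\partial c_j}{\partial s_p}\,(v_j)_q,\qquad M=B_1+\sum_{j=2}^ec_j(s)B_j\in\mathcal A .$$
The sum in the first formula defines a matrix of rank less than $r$. Claim B therefore gives $|M|\ge a^{Q/2}/6$.

On the other hand, put $X=2\cdot4^Qn^2H$. Since the $M_\nu$ have disjoint supports, $|B_1|\le2\cdot4^Qa^{2r}$ and $|B_j|\le2\cdot4^Q$ for $j\ge2$. It follows that $\|v_1\|_2\le a^{2r}X$ and that all singular values of $G$ are at most $X$. If $e\ge2$, their product is $\sqrt g\ge1$, so the least of them is at least $X^{2-e}$. As $\|Gc\|_2\le\|v_1\|_2$, we get $\|c\|_2\le a^{2r}X^{e-1}$. For every $e\ge1$ we thus have $|M|\le a^{2r}X^r$. By (1) and $Q\ge n^2$ we have $\log_2X\le3Q$, and so
$$\log_2(6|M|)\le3+2rn^2+3rQ<nQ<n^2Q/2 .$$
This contradicts the lower bound on $|M|$.

Now fix a remaining point $s$ and put $\theta=\omega/\|\omega\|_2^2$. Then $\|\theta\|_2\le1$, $v_1\cdot\theta=1$, and $v_j\cdot\theta=0$ for all $j\ge2$. Consequently
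$$\Lambda x(s,t,1)=\Lambda x(s,t+2\theta,-1)\qquad\text{for all }t .$$
Translating $t$ by $2\theta$ changes the probability of any event by at most $\sum_q2|\theta_q|/H\le2n/H$. Adding the two discarded sets, the difference in the claim is at most $(4r+4rN_1N_2+2n)/H\le n^3/H$. ∎

*End of the proof of Theorem 1.* Let $\Gamma$ be as in item 2, and let $\chi_\tau$ be the indicator of $\Phi_\Gamma(x)\ge\tau$. By Lemma 1(1), Claim C applies to $\chi_\tau$.

We pass from $[0,H]$ to $\{1,\dots,H\}$ one coordinate of $(s,t)$ at a time. When the other coordinates and $y$ are fixed, $x(s,t,y)$ is an affine function of this coordinate. By Lemma 1(2), $\chi_\tau$ is constant on all but at most $4^{L+1}$ of the cells $(j-1,j]$. So each of the at most $n$ replacements changes its expectation by at most $4^{L+1}/H$. Under $\mu$, using (1),
$$\big|\mathbb E[\chi_\tau\mid y=1]-\mathbb E[\chi_\tau\mid y=-1]\big|\le\frac{n^3+2n\,4^{L+1}}{4^n}\le2^{-n-1}.$$
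Thus $|\mathbb E[y\chi_\tau]|\le2^{-n-2}$. The rule with threshold $\tau$ errs with probability $\frac12-\mathbb E[y\chi_\tau]$, which proves the first assertion.

For the second, let $f=-1+\int_{-1}^1\chi_\tau\,d\tau$, which is $\Phi_\Gamma$ truncated to $[-1,1]$. Since $\mathbb E\,y=0$, we have $|\mathbb E[yf]|\le2^{-n-1}$. Therefore
$$\mathbb E(y-\Phi_\Gamma)^2\ge\mathbb E(y-f)^2\ge1-2\,\mathbb E[yf]\ge1-2^{-n}.\qquad∎$$

## 4 Consequences for SLP-Based Genetic Programming

### 4.1 Structural Risk Minimization with Bounded Length

According to Theorem 2 of [1], the VC dimension of $\Gamma_{n,j}$ is at most
$$h_j=2(n+1)(n+j)\,j\,(2j+\log_2j+9).$$
For $m$ independent examples and $0<\eta<1$, put
$$\mathrm{pen}(j)=\sqrt{\frac{h_j(\ln(2m/h_j)+1)-\ln(\eta/4)}{m}}$$
if $h_j\le m$, and $\mathrm{pen}(j)=\infty$ otherwise. Let $\varepsilon$ and $\varepsilon_m$ be the average and the empirical classification error, reading the output $0$ as the label $-1$. Vapnik's inequality ([14]; Equation 17 of [1]) says that, for each $j$, with probability at least $1-\eta$,
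$$\varepsilon(\Gamma)\le\varepsilon_m(\Gamma)+\mathrm{pen}(j)\qquad\text{for all }\Gamma\in\Gamma_{n,j}. \tag{11}$$
The *fitness* of a classifier with exactly $j$ non-scalar instructions is the right side of (11), which is to be minimized.

**Corollary 2.** *Draw $m$ examples from the distribution of Theorem 1.*

1. *Some classifier has average and empirical error $0$ and fitness $\mathrm{pen}(k+1)$.*
2. *With probability at least $1-\eta$, every classifier in $\Gamma_{n,L}$ of length at most $Q$ has empirical error at least $\frac12-2^{-n}-\mathrm{pen}(L)$.*
3. *With probability at least $1-L\eta$, every classifier of length at most $Q$, with any number of non-scalar instructions, has fitness at least $\min\{\frac12-2^{-n},\sqrt{h_L/m}\}$.*

*Proof.* For item 1, append a sign instruction to the program of Claim A. Item 2 follows from Theorem 1 and (11) with $j=L$. For item 3, assume (11) for $j=1,\dots,L$. A classifier of length at most $Q$ with $j\le L$ then has fitness at least $\varepsilon(\Gamma)\ge\frac12-2^{-n}$. If $j>L$, then $\mathrm{pen}(j)\ge\sqrt{h_L/m}$. ∎

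Item 2 shows that the length bounds of Corollary 1 are already forced by training sets of polynomial size.

For an instance of item 3, take case (a) with $d=2$, $k=\lfloor\log_2^2n\rfloor$, $L=\lfloor n/(28k)\rfloor$ and $\eta=n^{-2}$. Then $h_{k+1}=O(n^2\log^4n)$ and $h_L=\Omega(n^4/\log^4n)$. Throughout the range
$$n^2\log^6n\le m\le n^4/\log^5n$$
the optimal fitness tends to $0$. Yet, with probability tending to $1$, every classifier within any fixed polynomial bound on the length has fitness at least $\frac12-2^{-n}$. This concerns the search space itself, so no choice of crossover or mutation affects it.

### 4.2 Other Sets of Operators

Claim C assumes nothing about how the $r$ linear forms are processed, apart from measurability. On the continuous version of our distribution, where (4) still holds, the lower bounds of Theorem 1 are therefore valid for arbitrary Borel operators of arity at most two, counted as non-scalar. They are also valid for neural networks of any depth that read their input only through a first layer of at most $r$ units with integer weights bounded by $2^Q$.

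For the integer distribution $\mu$, some restriction on the operators is necessary. Reducing the coefficients of the linear forms in Claim A modulo $4$ gives a program of length $O(n)$, with $k$ multiplications, whose value $f$ satisfies $f\equiv y\pmod 4$. Then $\sin(\pi f/2)=y$.

## 5 Conclusions and Future Research

The number of non-scalar operations controls the capacity of slp's, but programs that keep this number small may have to be exponentially longer than the data. For quadratic targets with at most $\log_2^2n$ multiplications and data of polynomial bit size, polynomial length is always attainable with $n+1$ non-scalar operations and is not always attainable with $o(n/\log n)$. These are worst-case statements in growing dimension, and they do not bear on the one- and two-variable benchmarks of [1].

Two gaps remain. One is the logarithmic factor just mentioned. The other concerns targets with a single multiplication, for which we have located the threshold only between $n^{1/2-o(1)}$ and $n+1$.
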